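# How Much Concordance Can Dichotomization Hide? Sharp Bounds on the C Index from Areas Under the Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ordered outcome can be dichotomized at any threshold, and each threshold yields an area under the curve (AUC) for a given marker. These values determine the coefficient of monotone association of Walz, Eberl and Gneiting, but they do not determine the C index. We ask how large the C index can be when none of the AUC values is large.

If the AUC equals $1/2$ at every threshold, then the C index lies between $\pi/8$ and $1-\pi/8$. This holds for every nondegenerate outcome, with or without ties, and both bounds are attained. If the outcome is continuous and no AUC value exceeds $A\in[1/2,1]$, then the largest possible C index is
$$A+\frac34-\frac12\int_0^1\sqrt{1+2z+(4A-3)z^2}\,dz .$$
For every $A<1$ this improves on the best bound obtainable from the exact region of Kendall's Tau and Spearman's Rho. We also treat bounds that vary with the threshold, construct extremal markers, and show that the C index is not a mixture of functionals of the dichotomized problems.

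*Keywords*: area under the curve, concordance index, Daniels' inequality, dichotomization, Kendall's Tau, nontransitivity

## 1 Introduction

There are two common ways of assessing how well a marker $X$ ranks a real-valued outcome $Y$. One compares pairs of instances directly. The other cuts the outcome at a threshold and evaluates the resulting binary problem.

To fix notation, let $(X',Y')$ and $(X'',Y'')$ be independent copies of $(X,Y)$, where $Y$ is not almost surely constant. Let $s(x',x'')=\mathbb 1\{x'<x''\}+\frac12\mathbb 1\{x'=x''\}$. The C index (Harrell et al., 1996) is
$$\operatorname{CID}(X,Y)=\mathbb E\big(s(X',X'')\mid Y'<Y''\big).$$
It satisfies $2\operatorname{CID}-1=\tau/(1-\gamma^{(2)})$, where $\tau=\mathbb E(\operatorname{sgn}(X'-X'')\operatorname{sgn}(Y'-Y''))$ is Kendall's Tau and $\gamma^{(2)}=\mathbb P(Y'=Y'')$.

Let $G$ be the distribution function of $Y$. We call $y$ a *threshold* if $0<G(y)<1$, and we put
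$$\operatorname{AUC}_y(X,Y)=\mathbb E\big(s(X',X'')\mid Y'\le y<Y''\big).$$
For continuous $Y$ we write $\operatorname{AUC}^{(\alpha)}$ for the value at a threshold with $G(y)=\alpha$. The collection of these values is the *AUC profile*. It summarizes the ROC movie of Gneiting and Walz (2022), and in survival analysis it is the cumulative/dynamic AUC curve (Heagerty et al., 2000).

Walz et al. (2025) show that for continuous $Y$ their coefficient of monotone association (CMA) is an average of the profile,
$$\operatorname{CMA}(X,Y)=6\int_0^1\alpha(1-\alpha)\operatorname{AUC}^{(\alpha)}(X,Y)\,d\alpha . \tag{1}$$
They remark that they know of no such representation for the C index. In particular, CMA cannot exceed the best AUC value, whereas no such guarantee is available for the C index. This suggests the question of the present paper: *by how much can the C index exceed all of the AUC values?*

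Earlier work gives reasons to expect a gap. Heagerty and Zheng (2005) write the C index as an average of incident/dynamic AUC values, which are not those of dichotomized outcomes. Blanche et al. (2019) show that the C index and the AUC at a fixed horizon can prefer different models. Groups with equal mean ranks can beat each other cyclically in pairwise comparisons (Steinhaus and Trybuła, 1959; Brown and Hettmansperger, 2002).

The best quantitative statement that we can extract from the literature combines (1) with the inequality $3\tau-2\rho\le1$ of Daniels (1950), where $\rho$ is Spearman's Rho. For a continuous outcome whose profile is bounded by $A\ge\frac12$, it gives
$$\operatorname{CID}(X,Y)\le\frac{1+2A}{3}. \tag{2}$$
The exact $(\tau,\rho)$ region of Schreyer et al. (2017) yields nothing better, because Daniels' line is its boundary in this range. More recent exact regions (e.g., Kokol Bukovšek et al., 2026; Rockel, 2026) concern two or three scalar coefficients, whereas our problem has one constraint for every threshold.

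We replace (2) by the sharp bound. Section 2 states the population results, and Section 3 gives their consequences for data. Section 4 discusses what remains open. All proofs are in the appendices.

## 2 Bounding the C index by the AUC profile: Population setting

Let $\bar F(x)=\mathbb P(X<x)+\frac12\mathbb P(X=x)$, so that $\bar F(X)$ is the grade of $X$. We have $2\bar F(X')-1=\mathbb E(\operatorname{sgn}(X'-X'')\mid X',Y')$. Pairs with both outcomes at or below a threshold $y$ cancel by antisymmetry, and so
$$\mathbb E\big((2\bar F(X)-1)\,\mathbb 1\{Y\le y\}\big)=-G(y)(1-G(y))\,\big(2\operatorname{AUC}_y(X,Y)-1\big). \tag{3}$$
Given $G$, the profile thus carries the same information as the mean grade $\mathbb E(\bar F(X)\mid Y)$.

### 2.1 Markers at chance level

Our first result covers discrete, continuous, and mixed outcomes alike.

**Theorem 2.1.** *Let $X$ be arbitrary, and let $Y$ be nondegenerate.*

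(a) *If $\operatorname{AUC}_y(X,Y)\le\frac12$ at every threshold, then $\operatorname{CID}(X,Y)\le1-\frac\pi8$.*

(b) *If $\operatorname{AUC}_y(X,Y)\ge\frac12$ at every threshold, then $\operatorname{CID}(X,Y)\ge\frac\pi8$.*

(c) *Every number in $[\frac\pi8,1-\frac\pi8]$ is the C index of a pair of continuous variables whose AUC equals $\frac12$ at every threshold.*

**Example 2.2.** Let $\Theta$ be the colatitude of a uniform point on the sphere, with density $\frac12\sin\theta$ on $(0,\pi)$. Put
$$X=-\cos\Theta,\qquad Y=\Theta \bmod \tfrac\pi2 .$$
Then $X$ is uniform on $(-1,1)$. Given $Y=\theta$, it takes the values $-\cos\theta$ and $\sin\theta$ with odds $\sin\theta:\cos\theta$. Hence $\mathbb E(X\mid Y)=0$, and by (3) every AUC value is $\frac12$.

The event $\{Y'<Y'',\,X'>X''\}$ occurs exactly when $X''<0<X'$ and $X'^2+X''^2<1$. This quarter disk has probability $\pi/16$, so $\operatorname{CID}(X,Y)=1-\pi/8\approx.607$.

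In terms of rank correlation, the theorem reads as follows.

**Corollary 2.3.** *If $\mathbb E(\bar F(X)\mid Y)$ is almost surely constant, then*
$$|\tau(X,Y)|\le\Big(1-\frac\pi4\Big)\big(1-\gamma^{(2)}\big),$$
*and the constant $1-\frac\pi4$ cannot be reduced.*

For continuous variables the hypothesis says that the copula correlation ratio of $X$ on $Y$ (Sungur, 2005) vanishes. Daniels' inequality gives the constant $\frac13$ in place of $1-\frac\pi4\approx.215$.

### 2.2 Markers above chance level

Call a function $m$ on $[-1,1]$ *admissible* if it is odd, nondecreasing, and 1-Lipschitz. For such a function, define
$$N(z)=2\int_0^z m(t)\,dt,\qquad R_m(z)=\sqrt{1+2|z|-z^2+2N(z)},$$
and
$$A_m(\alpha)=\frac12+\frac{N(1)-N(2\alpha-1)}{8\alpha(1-\alpha)}.$$
By (3), a pair with continuous outcome has profile $A_m$ if, and only if,
$$\mathbb E\big(2\bar F(X)-1\mid Y\big)=m(2G(Y)-1).$$

**Theorem 2.4.** *Let $m$ be admissible, let $X$ be arbitrary, and let $Y$ be continuous. If $\operatorname{AUC}^{(\alpha)}(X,Y)\le A_m(\alpha)$ for all $\alpha\in(0,1)$, then*
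$$\operatorname{CID}(X,Y)\le\frac54+\frac{N(1)}2-\frac12\int_0^1R_m(z)\,dz. \tag{4}$$
*Equality holds, both in (4) and at every threshold, for the following pair. The outcome $Y$ is uniform on $(-1,1)$, and given $Y=z$,*
$$X=\tfrac12\big(z-\operatorname{sgn}z\pm R_m(z)\big)\quad\text{with probability}\quad\tfrac12\big(1\pm R_m'(z)\big). \tag{5}$$

The choice $m(z)=(2A-1)z$ gives the constant profile $A$ and answers our question.

**Corollary 2.5.** *Let $A\in[\frac12,1]$. Among all pairs with continuous outcome and $\sup_\alpha\operatorname{AUC}^{(\alpha)}(X,Y)\le A$, the maximal C index is*
$$\Psi(A)=A+\frac34-\frac12\int_0^1\sqrt{1+2z+(4A-3)z^2}\,dz .$$
*If the profile is confined to $[1-A,A]$, then the set of possible values of the C index is exactly $[1-\Psi(A),\Psi(A)]$.*

For instance, $\Psi(\frac12)=1-\frac\pi8$ and $\Psi(\frac34)=\frac53-\frac{\sqrt3}2$. As $A\uparrow1$, the ratio $(1-\Psi(A))/(1-A)$ tends to $\frac32-\log2\approx.807$, where (2) would give $\frac23$.

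**Table 1:** Upper bounds on the C index when no AUC value exceeds $A$.

| $A$ | .5 | .6 | .7 | .8 | .9 | 1 |
|---|---|---|---|---|---|---|
| Bound (2) | .667 | .733 | .800 | .867 | .933 | 1 |
| Sharp bound $\Psi(A)$ | .607 | .684 | .761 | .840 | .920 | 1 |

**Remark 2.6** (ties). If $Y$ is any nondegenerate outcome and no AUC value exceeds $A\ge\frac12$, then $\tau(X,Y)\le2\Psi(A)-1$. At $A=\frac12$, Theorem 2.1 strengthens this by the factor $1-\gamma^{(2)}$.

### 2.3 Which marker is better?

By (1), a marker that has the higher AUC at every threshold has the higher CMA. The C index can reverse this order even when the advantage is substantial.

**Example 2.7.** Let $(X_1,Y)$ be the pair in Example 2.2. Let $(X_2,Y)$ have the copula density $1+\frac9{10}(1-2u)(1-2v)$, for which $\tau=\frac15$ and $m(z)=\frac3{10}z$. At every threshold, $X_1$ has AUC $.50$ and $X_2$ has AUC $.65$. Nevertheless,
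$$\operatorname{CID}(X_1,Y)\approx.607>.600=\operatorname{CID}(X_2,Y).$$

One might hope to recover the C index by averaging some other feature of the dichotomized problems. Walz et al. (2025, Appendix B) observe that CMA and Chatterjee's coefficient are mixtures of this more general kind, and they leave the case of the C index undecided.

**Proposition 2.8.** *There is no pair of a finite measure $\lambda$ on $(0,1)$ and a Borel measurable function $\varphi$, bounded below, such that*
$$\operatorname{CID}(X,Y)=\int\varphi\big(\alpha,\ \mathcal L(X,\mathbb 1\{Y\le G^{-1}(\alpha)\})\big)\,d\lambda(\alpha)$$
*for all continuous $X$ and $Y$. Here $\mathcal L$ denotes the joint law.*

## 3 Empirical versions

Theorem 2.1 and Remark 2.6 apply to empirical distributions. They therefore hold for the plug-in estimates $\operatorname{CID}_n$ and $\operatorname{AUC}_n$ in every data set with nonconstant outcomes.

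**Corollary 3.1.**

(a) *If the outcomes $Y_1,\dots,Y_n$ are pairwise distinct and none of the $n-1$ empirical AUC values exceeds $A\ge\frac12$, then*
$$\operatorname{CID}_n\le\frac12+\frac n{n-1}\Big(\Psi(A)-\frac12\Big).$$

(b) *Let $\sigma$ be a permutation of $1,\dots,n$ in which every initial segment has average at most $(n+1)/2$. Then $\sigma$ has at most $(1-\frac\pi8)\binom n2$ inversions. No smaller constant works for all $n$.*

## 4 Discussion

The AUC profile records mean ranks, while the C index also responds to cyclic patterns of pairwise dominance among the conditional laws of the marker. Our results determine how much these patterns can contribute. A C index of $.60$ is compatible with an AUC of $\frac12$ for every dichotomization. A C index above $1-\pi/8$ guarantees a threshold at which the AUC exceeds $\frac12$. For a continuous outcome, a C index above $\Psi(A)$ guarantees a threshold with AUC above $A$.

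The extremal laws are singular, so the bounds describe the worst case and not typical data. They concern fully observed outcomes.

Two problems remain open. First, for $A>\frac12$ we have not shown that $\operatorname{CID}\le\Psi(A)$ when the outcome has ties; Remark 2.6 is weaker. Second, we have not determined the smallest C index that is compatible with $\operatorname{AUC}^{(\alpha)}\ge A$ for all $\alpha$, except at $A=\frac12$ and, trivially, at $A=1$.

## Appendix A: Auxiliary results

The proofs split the population at the median of the marker. Lemma A.1 bounds the discordance within each half in terms of a periodic semiconcave function. Lemma A.2 represents such functions by mixtures. Lemma A.3 uses this representation to reduce the interaction of the halves to a problem in one variable.

We write $\langle t\rangle$ for the fractional part of $t$. For a pair $(U,V)$ with standard uniform margins, define
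$$D=\mathbb P(V'<V'',\,U'>U''),\qquad e(v)=\mathbb P(V'\le v<V'',\,U'>U''),$$
and
$$M(v)=2\,\mathbb E(U\,\mathbb 1\{V\le v\})=v^2+2e(v),\qquad v\in[0,1].$$
We extend $M$ to $\mathbb R$ by $M(v+1)=M(v)+1$.

Replacing $V$ by $\tilde V=\langle V-b\rangle$, where $b\in[0,1]$, reverses the order of exactly those pairs that straddle $b$. The corresponding quantities for $(U,\tilde V)$ are therefore
$$\tilde M(v)=M(v+b)-M(b),\qquad \tilde D=D+b(1-b)-2e(b)=D+b-M(b). \tag{A.1}$$
In particular, $D-\int_0^1M$ is invariant under these rotations.

Let $\mathcal P$ be the class of smooth functions $P:\mathbb R\to\mathbb R$ with
$$P(y+1)=P(y)+1,\qquad P'>0,\qquad P''\le2 .$$
Whenever $P(y+1)=P(y)+1$ and $P(y)-y^2$ is concave, we have
$$P(y+\eta)-P(y)\ge\eta^2,\qquad \eta\in[0,1]. \tag{A.2}$$
Indeed, the difference of the two sides is concave in $\eta$ and vanishes at $0$ and $1$.

Daniels' inequality states that $\int_0^1M\le D+\frac13$. The first lemma shows that $M$ may be replaced by a majorant from $\mathcal P$. Its first step adapts the classical count of triples behind that inequality; compare Lemma 3.2 of Schreyer et al. (2017).

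**Lemma A.1.** *For every $\varepsilon>0$ there is a function $P\in\mathcal P$ with $P\ge M$ and $\int_0^1P\le D+\frac13+\varepsilon$.*

*Proof.* Partition $[0,1]$ into consecutive intervals $I_1,\dots,I_r$ with lengths $p_i$ and midpoints $g_i$. Let $U_1,\dots,U_r$ be independent, with $U_i$ distributed as $U$ given $V\in I_i$, and put $d_{ij}=\mathbb P(U_i>U_j)$. The integral of the linear interpolant of $e$ on this partition is
$$T=\sum_{l=1}^{r-1}(g_{l+1}-g_l)\sum_{i\le l<j}p_ip_jd_{ij}=\sum_{i<j}p_ip_jd_{ij}(g_j-g_i).$$
For $i<j$ we have $1-2(g_j-g_i)=\sum_{l<i}p_l+\sum_{l>j}p_l-\sum_{i<l<j}p_l$. Consequently,
$$\sum_{i<j}p_ip_jd_{ij}-2T=\sum_{i<j<l}p_ip_jp_l\,(d_{ij}+d_{jl}-d_{il}).$$
Each term on the right is nonnegative, because $U_i>U_l$ implies $U_i>U_j$ or $U_j>U_l$. The sum on the left is at most $D$, so $2T\le D$.

By (A.1), the assertion of the lemma is invariant under rotation. After rotating by a maximizer $b$ of $M(v)-v$, we may assume that $M(v)\le v$, that is, $e(v)\le v(1-v)/2$.

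The least concave majorant $\bar e$ of $e$ on $[0,1]$ then satisfies $0\le\bar e(v)\le v(1-v)/2$. It is continuous, and it is affine on each component of the complement of the closed set $\{e=\bar e\}$, which contains $0$ and $1$. Hence $\bar e$ is a uniform limit of linear interpolants of $e$, and so $2\int_0^1\bar e\le D$.

Put $P_0(v)=v^2+2\bar e(v)$ on $[0,1]$, and extend by $P_0(v+1)=P_0(v)+1$. Then $P_0\ge M$ and $\int_0^1P_0\le D+\frac13$. Since $P_0(v)\le v$ with equality at the integers, we have $P_0'(0+)\le1\le P_0'(0-)$. Thus $P_0(v)-v^2$ is concave on all of $\mathbb R$. It follows that $P_0$ is Lipschitz and, by (A.2), increasing. Convolving $P_0$ with a narrow Gaussian density and adding a small constant gives the required $P$. ∎

Let $k(t)=1/(2\sqrt{\langle t\rangle})$. This is the density on the circle $\mathbb R/\mathbb Z$ of the square of a standard uniform variable. For $P\in\mathcal P$, the function $(P^{-1})'$ is also a probability density on the circle, namely that of $P$ evaluated at a standard uniform variable, modulo one.

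**Lemma A.2.** *If $P\in\mathcal P$ and $f=(P^{-1})'$, then there is a continuous probability density $\mu$ on the circle such that $f=k*\mu$.*

*Proof. Step 1: Inverting convolution with $k$.* Consider the probability density
$$\kappa(t)=\frac1{2\sqrt t}-\frac1{2\sqrt{1+t}}=\int_0^\infty e^{-t\xi}\,\frac{1-e^{-\xi}}{2\sqrt{\pi\xi}}\,d\xi,\qquad t>0 .$$
For $t\in(0,1)$, the sum $\sum_{n\ge0}\kappa(t+n)$ telescopes to $k(t)$. The Fourier coefficients of $k$ are therefore the values $\hat\kappa(2\pi in)$ of the Laplace transform of $\kappa$. The display shows that $\hat\kappa$ is a Stieltjes function: it has the form $\hat\kappa(\lambda)=\int(\lambda+\xi)^{-1}\sigma(d\xi)$ with a positive measure $\sigma$.

We use the following result (Schilling et al., 2012, Definition 6.1 and Theorem 7.3). The reciprocal of a nonzero Stieltjes function is a complete Bernstein function. That is, it has the form
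$$a+b\lambda+\int_0^\infty(1-e^{-\lambda u})\,\ell(u)\,du,$$
where $a,b\ge0$, the function $\ell$ is completely monotone, and $\int_0^\infty\min(1,u)\ell(u)\,du<\infty$.

For $1/\hat\kappa$ we have $a=1$, because $\hat\kappa(0+)=1$. We have $b=0$, because $\lambda\hat\kappa(\lambda)\to\infty$ as $\lambda\to\infty$. By analyticity and continuity,
$$\hat\kappa(\lambda)\Big(1+\int_0^\infty(1-e^{-\lambda u})\ell(u)\,du\Big)=1,\qquad\operatorname{Re}\lambda\ge0. \tag{A.3}$$

The function $L(u)=\sum_{n\ge0}\ell(u+n)$ is finite and nonincreasing on $(0,1)$, with $\int_0^1uL(u)\,du<\infty$. For a 1-periodic function $\phi$, define
$$\mathcal K\phi(t)=\phi(t)+\int_0^1\big(\phi(t)-\phi(t-u)\big)L(u)\,du .$$
If $\phi$ is smooth, then $\mathcal K\phi$ is continuous and has the same mean as $\phi$. Comparing Fourier coefficients by means of (A.3) gives $k*\mathcal K\phi=\phi$. It remains to prove that $\mu=\mathcal Kf$ is nonnegative.

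*Step 2: $\mathcal Kk=0$ on $(0,1)$.* As $k$ is integrable and smooth off the integers, $\mathcal Kk$ is well defined and continuous on $(0,1)$. Let $\phi$ be smooth and periodic, vanishing near the integers, and put $\check\phi(t)=\phi(-t)$. By Fubini's theorem,
$$\int_0^1\phi\,\mathcal Kk=(k*\mathcal K\check\phi)(0)=\check\phi(0)=0 .$$

*Step 3: Comparison with $k$.* The periodic function $q=1/(4f^2)$ satisfies $q'=\frac12P''\circ P^{-1}\le1$. Fix $t$ and put $c=q(t)>0$. Then
$$f(t-u)\le\frac1{2\sqrt{c-u}},\qquad 0<u<\min(c,1).$$
If $c\ge1$, the right-hand side has integral at most one over $(0,1)$. Equality requires $c=1$, in which case it is unbounded. Since $f$ is bounded and has integral one, we conclude that $c<1$.

Thus $f(t)=k(c)$, and $f(t-u)\le k(c-u)$ for $0<u<c$. For $c<u<1$ we have $q(t-u)=q(t+1-u)\le c+1-u$, so that $f(t-u)\ge k(c-u)$.

Hence $\delta(u)=k(c-u)-f(t-u)$ is nonnegative on $(0,c)$ and nonpositive on $(c,1)$, and it has integral zero. As $L$ is nonincreasing,
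$$\mathcal Kf(t)=\mathcal Kf(t)-\mathcal Kk(c)=\int_0^1\delta(u)\big(L(u)-L(c)\big)\,du\ge0 . \qquad ∎$$

Now fix $P,Q\in\mathcal P$ and $h\in\mathbb R$. The level curve $P(y)+Q(x)=h$ meets each line $y-x=z$ in exactly one point. At that point, put
$$w(z)=x+y,\qquad\Gamma(z)=\tfrac12\big(P'(y)+Q'(x)\big).$$
Furthermore, define
$$S=\frac12\int_{-1}^1w(z)\,dz+\int_0^1P+\int_0^1Q-h-\frac\pi4-\frac16. \tag{A.4}$$
Recall that $R_0(z)=\sqrt{2-(1-|z|)^2}$.

**Lemma A.3.** *It holds that $S\ge0$. Moreover, for every $\gamma\ge1$,*
$$\frac12\int_{-1}^1(\Gamma-\gamma)_+\,dz-\frac12\int_{-1}^1(R_0-\gamma)_+\,dz\le\frac{10}3\,S. \tag{A.5}$$

*Proof. Step 1: Expressing both sides by densities.* Let $f=(P^{-1})'$ and $g=(Q^{-1})'$, and put
$$J=\int_0^1\!\!\int_0^1\langle P(y)+Q(x)-h\rangle\,dx\,dy=\int_0^1\!\!\int_0^1\langle t+t'-h\rangle f(t)g(t')\,dt\,dt' .$$
Write the level curve as $x=\xi(y)$, so that $\xi(y+1)=\xi(y)-1$. Choose $y_0$ with $y_0-\xi(y_0)=-1$. By periodicity, we may compute $J$ over $y\in[y_0,y_0+1)$ and $x\in[\xi(y),\xi(y)+1)$. On this set $P(y)+Q(x)-h\in[0,1)$. Using $\int_a^{a+1}Q=a+\int_0^1Q$, and likewise for $P$, we get
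$$J=\int_0^1P+\int_0^1Q-h+y_0+\int_{y_0}^{y_0+1}\xi(y)\,dy .$$
Along this arc, $z$ runs from $-1$ to $1$, and $x$ runs from $y_0+1$ to $y_0$. As $w=2x+z$,
$$\frac12\int_{-1}^1w\,dz=\int x\,(dy-dx)=\int_{y_0}^{y_0+1}\xi(y)\,dy+y_0+\frac12 .$$
Therefore $S=J-(\frac\pi4-\frac13)$.

Next, parametrize the curve by $t=P(y)$. Then
$$dz=\big(f(t)+g(h-t)\big)\,dt,\qquad \Gamma=\frac1{2f(t)}+\frac1{2g(h-t)}.$$
The first term in (A.5) thus equals
$$\Lambda=\int_0^1\Phi\big(f(t),g(h-t)\big)\,dt,\qquad\text{where}\quad\Phi(a,b)=\frac12\Big(1+\frac a{2b}+\frac b{2a}-\gamma(a+b)\Big)_+ .$$
The function $\Phi$ is convex in each of its positive arguments separately.

*Step 2: Reduction to one variable.* By Lemma A.2, $f$ and $g$ are mixtures of translates of $k$. Let $\vartheta$ and $\vartheta'$ be independent with the two mixing laws, and put $c=\langle h-\vartheta-\vartheta'\rangle$. The functional $J$ is bilinear in $(f,g)$, and Jensen's inequality applies to each argument of $\Phi$ in turn. Hence
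$$S=\mathbb E\,j(c),\qquad\Lambda\le\mathbb E\,\Lambda_c,$$
where
$$j(c)=\int_0^1\!\!\int_0^1\langle x^2+y^2-c\rangle\,dx\,dy-\frac\pi4+\frac13,\qquad\Lambda_c=\int_0^1\Phi\big(k(t),k(c-t)\big)\,dt .$$

Write $\sigma=\sqrt c$. We have $j(0)=0$, and $j(c)+c$ is the area of the subset of the unit square where $\langle x^2+y^2\rangle<c$. The part of the square inside the circle of radius $\sqrt{1+c}$ has area $\sigma+(1+c)(\frac\pi4-\arctan\sigma)$. It follows that
$$j(c)=\Big(\frac\pi2-1\Big)\sigma^2+\sigma-(1+\sigma^2)\arctan\sigma .$$
In $\Lambda_c$ we substitute $u=\sqrt t-\sqrt{\langle c-t\rangle}$, separately on $(0,c)$ and on $(c,1)$. This gives
$$\Lambda_c=\int_0^{\sigma}\big(\sqrt{2c-u^2}-\gamma\big)_+du+\int_0^{1-\sigma}\big(\sqrt{2+2c-u^2}-\gamma\big)_+du. \tag{A.6}$$
In particular, $\Lambda_0$ is the second term in (A.5). Both claims follow once we find $B(c)\ge0$ with
$$\Lambda_c-\Lambda_0\le B(c)\qquad\text{and}\qquad j(c)\ge\tfrac3{10}B(c).$$

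*Step 3: The case $c\le\frac12$.* The first integral in (A.6) vanishes. In the second, $\sqrt{2+2c-u^2}\le\sqrt{2-u^2}+c$. We may thus take $B(c)=\sigma^2(1-\sigma)$.

Differentiation shows that $(1+\sigma^2)\arctan\sigma\le\sigma+\frac23\sigma^3$. Therefore
$$j(c)-\tfrac3{10}B(c)\ge\sigma^2\Big(\frac\pi2-\frac{13}{10}-\frac{11}{30}\sigma\Big)\ge0,$$
because $\frac\pi2-\frac{13}{10}>.27$ and $\frac{11}{30\sqrt2}<.26$.

*Step 4: The case $\frac12<c<1$.* The first integral in (A.6) is at most $\Lambda_0$. The second integrand is at most $\sqrt{2+2c}-1\le(1+c)/2$. We may thus take $B(c)=\frac12(1-\sigma)(1+\sigma^2)$.

Put $r=(1-\sigma)/(1+\sigma)$, so that $r\le3-2\sqrt2$. Then $\frac\pi4-\arctan\sigma=\arctan r\ge r-r^3/3\ge.99\,r$. Hence
$$\frac{j(c)-\frac3{10}B(c)}{1-\sigma}\ge\sigma-\frac\pi4(1+\sigma)+.99\,\frac{1+\sigma^2}{1+\sigma}-.15\,(1+\sigma^2).$$
At $\sigma=1/\sqrt2$ the right-hand side equals $.0112\ldots$ and is positive. On $[1/\sqrt2,1]$ its derivative is
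$$1-\frac\pi4+.99\Big(1-\frac2{(1+\sigma)^2}\Big)-.3\,\sigma\ \ge\ .21+.31-.30>0 .$$
So the right-hand side is positive throughout. ∎

## Appendix B: Proofs for Section 2

**Breaking ties in the marker.** Let $U$ be the distributional transform of $X$ (Rüschendorf, 2009), obtained by spreading each atom over its quantile interval with an independent uniform variable. Then $U$ is standard uniform, and
$$\mathbb P(U'<U''\mid X',X'',Y',Y'')=s(X',X'').$$
Replacing $X$ by $U$ changes neither the C index nor the AUC profile.

**The basic inequality.** Let $(U,V)$ have standard uniform margins, and write $z=2v-1$. Put
$$y(v)=\mathbb P\big(V\le v\mid U>\tfrac12\big),\qquad x(v)=\mathbb P\big(V>v\mid U\le\tfrac12\big).$$
These functions are continuous and monotone, and $y(v)-x(v)=z$.

Given $U>\frac12$, the pair $(2U-1,y(V))$ has uniform margins. The same holds for $(1-2U,x(V))$ given $U\le\frac12$. Denote the quantities $D$ and $M$ of these two pairs by $D_+,M_+$ and $D_-,M_-$. Sorting discordant pairs by the halves to which they belong, and using $-dx=2\,dv-dy$, we obtain
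$$4D=D_++D_-+\int y\,(-dx)=D_++D_-+\frac12\int_{-1}^1(x+y)\,dz-\frac12. \tag{B.1}$$
Moreover,
$$M_+(y(v))=4\,\mathbb E\big((2U-1)\mathbb 1\{U>\tfrac12,V\le v\}\big),$$
$$M_-(x(v))=1+4\,\mathbb E\big((2U-1)\mathbb 1\{U\le\tfrac12,V\le v\}\big).$$
Given $\varepsilon>0$, let $P\ge M_+$ and $Q\ge M_-$ be the majorants from Lemma A.1. Then
$$P(y(v))+Q(x(v))\ge1+4\,\mathbb E\big((2U-1)\mathbb 1\{V\le v\}\big). \tag{B.2}$$
For any $h$, define $w$, $\Gamma$, and $S$ as before Lemma A.3. Lemma A.1, (B.1), and (A.4) yield
$$4D+2\varepsilon\ge\frac\pi4+h-1+S+\frac12\int_{-1}^1(x+y-w)\,dz. \tag{B.3}$$

*Proof of Theorem 2.1.* For part (a), break the ties of $Y$ in the order of $U$. That is, put
$$V=G(Y-)+\big(G(Y)-G(Y-)\big)K_Y(U),$$
where, for an atom $a$ of $Y$, $K_a$ is the continuous distribution function of $U$ given $Y=a$. Then $V$ is uniform, and no pair with tied outcomes becomes discordant. Hence
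$$D=\tfrac12\big(1-\gamma^{(2)}\big)\big(1-\operatorname{CID}(X,Y)\big). \tag{B.4}$$

Take $h=1$. By (3) and the hypothesis, the expectation in (B.2) is nonnegative for $v$ in the range of $G$. By continuity, it is nonnegative for every $v$ outside the open intervals $(G(a-),G(a))$. As $P$ and $Q$ are increasing, $x+y\ge w$ at all such $v$.

Consider one of the exceptional intervals, $(v_1,v_2)$, of length $p$. Let $z_i=2v_i-1$, and let $(x_i,y_i)$ be the point of the level curve with $y_i-x_i=z_i$. The numbers $b_x=x_1-x_2$ and $b_y=y_2-y_1$ have sum $2p$. They lie in $(0,1]$, since the arc spans at most one period.

For $v\in[v_1,v_2]$ we have $y(v)\ge y(v_1)\ge y_1$ and $x(v)\ge x(v_2)\ge x_2$. The area element of the plane is $\frac12\,dz\,d(x+y)$. It follows that $\frac12\int_{z_1}^{z_2}(w-x-y)\,dz$ is at most the area of
$$E=\big\{(\xi,\eta)\in[0,b_x]\times[0,b_y]:\ Q(x_2+\xi)+P(y_1+\eta)\le1\big\}.$$

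Let $d=P(y_2)-P(y_1)=Q(x_1)-Q(x_2)=1-P(y_1)-Q(x_2)$. By (A.2), $d\ge b_y^2$. Together with $P''\le2$, this gives
$$P(y_1+\eta)-P(y_1)\ge\frac{d\,\eta}{b_y}-\eta(b_y-\eta)\ge d\,\frac{\eta^2}{b_y^2},\qquad \eta\in[0,b_y].$$
The same argument applies to $Q$. Thus $E$ lies in the quarter ellipse $\xi^2/b_x^2+\eta^2/b_y^2\le1$, whose area is $\frac\pi4b_xb_y\le\frac\pi4p^2$.

The squares $p^2$ sum to $\gamma^{(2)}$ over the atoms. Using $S\ge0$ in (B.3) and letting $\varepsilon\downarrow0$, we find that $4D\ge\frac\pi4(1-\gamma^{(2)})$. In view of (B.4), this proves (a).

Part (b) follows on replacing $X$ by $-X$. For (c), mix the laws of $(X,Y)$ and $(-X,Y)$ from Example 2.2. This preserves the margins and the relation $\mathbb E(X\mid Y)=0$, and the C index is continuous in the mixing weight. ∎

*Proof of Corollary 2.3.* The grade has mean $\frac12$, so the claim follows from (3) and Theorem 2.1. ∎

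*Proof of Theorem 2.4. The bound.* Take $V=G(Y)$ and $h=1-N(1)$. By (3), the hypothesis, and (B.2),
$$P(y(v))+Q(x(v))\ge h+N(z).$$
For fixed $z$, consider the increasing function $t\mapsto P(\frac{t+z}2)+Q(\frac{t-z}2)$. At $t=w(z)$ it has value $h$ and slope $\Gamma(z)$, and its second derivative is at most one everywhere. Since $N\ge0$, the difference $\Delta=x+y-w$ is nonnegative and satisfies $N\le\Gamma\Delta+\Delta^2/2$. Therefore
$$x+y-w\ \ge\ \sqrt{\Gamma^2+2N}-\Gamma\ \ge\ R_m-R_0-\omega\,(\Gamma-R_0), \tag{B.5}$$
where $\omega=1-R_0/R_m$. The second inequality compares the convex function $\Gamma\mapsto\sqrt{\Gamma^2+2N}-\Gamma$ with its tangent at $R_0$.

The function $\omega=1-(1+2N/R_0^2)^{-1/2}$ is even and continuous, with $\omega(0)=0$. It is nondecreasing on $[0,1]$, because $N(z)/z$ and $z/R_0(z)^2$ are. Since $N(1)\le1$, we have $\omega(1)\le1-1/\sqrt2<\frac3{10}$.

For $b\in[0,1]$, put $\gamma=R_0(b)\ge1$. Then $R_0(z)\ge\gamma$ exactly when $|z|\ge b$, and (A.5) gives
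$$\frac12\int_{b\le|z|\le1}(\Gamma-R_0)\,dz\le\frac12\int_{-1}^1\big((\Gamma-\gamma)_+-(R_0-\gamma)_+\big)\,dz\le\frac{10}3S .$$
Integrating with respect to $d\omega(b)$, we conclude that
$$\frac12\int_{-1}^1\omega\,(\Gamma-R_0)\,dz\le S .$$

Insert this and (B.5) into (B.3), so that $S$ cancels. Since $\int_0^1R_0=\frac\pi4+\frac12$, letting $\varepsilon\downarrow0$ gives
$$4D\ge\int_0^1R_m(z)\,dz-\frac12-N(1). \tag{B.6}$$
As $\operatorname{CID}=1-2D$, this is (4).

*Attainment.* For $z\in(0,1)$ we have $R_mR_m'=1-z+2m$ and $0\le m(z)\le z$. Also, $N(z)\ge2\int_0^zmm'=m(z)^2$. Hence
$$R_m^2-(1-z+2m)^2\ge4(z-m)-2(z-m)^2\ge0 .$$
Thus $|R_m'|\le1$ on $(0,1)$ and, by symmetry, on $(-1,0)$. So (5) defines a probability law, and
$$\mathbb E(X\mid Y=z)=\tfrac12\big(z-\operatorname{sgn}z+R_m(z)R_m'(z)\big)=m(z).$$

Denote the two values in (5) by $b_\pm(z)$. Their conditional probabilities are the derivatives $b_\pm'(z)$. Let $z$ traverse first $(0,1]$ and then $[-1,0)$. Then $b_+$ moves continuously and monotonically from $0$ to $1$, and $b_-$ does so from $-1$ to $0$. By a change of variables, $X$ is uniform on $(-1,1)$. The profile is therefore $A_m$.

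Put $U=(1+X)/2$, $V=(1+Y)/2$, and $\tilde V=\langle V-\frac12\rangle$. For the pair $(U,\tilde V)$ we have $D_+=D_-=0$ and $x+y=b_+-b_-=R_m$, evaluated at the corresponding value of $Y$. So (B.1) gives $4\tilde D=\int_0^1R_m-\frac12$. On the other hand, (A.1) gives
$$\tilde D-D=\tfrac12-M(\tfrac12)=-\mathbb E(X\,\mathbb 1\{Y\le0\})=\tfrac14N(1).$$
Hence equality holds in (B.6). ∎

*Proof of Corollary 2.5.* Apply Theorem 2.4 with $m(z)=(2A-1)z$ to $X$ and, for the two-sided statement, also to $-X$. Mixtures of the extremal law and its reflection in the marker have constant profiles in $[1-A,A]$ and attain all intermediate values of the C index. ∎

*Details for Remark 2.6.* Let $V$ be the distributional transform of $Y$, with independent randomization. Then $\tau(U,V)=\tau(X,Y)$. By (3), the function $v\mapsto\mathbb E((2U-1)\mathbb 1\{V\le v\})$ is at least $-(2A-1)v(1-v)$ outside the intervals $(G(a-),G(a))$. It is affine on each of these intervals and the lower bound is convex, so the inequality holds everywhere. Thus Corollary 2.5 applies to $(U,V)$. ∎

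*Proof of Proposition 2.8.* For $r\in\{0,1\}$ and $\theta\in[0,2\pi]$, let
$$H(u,v)=\varepsilon\,v(1-v)\big(\cos(rv+\theta)\sin\pi u+\sin(rv+\theta)\sin2\pi u\big).$$
For a sufficiently small $\varepsilon>0$, all of the functions $C(u,v)=uv+H(u,v)$ are copulas. If $(U,V)$ has copula $C$, the law of $(U,\mathbb 1\{V\le\alpha\})$ depends on $(r,\theta)$ only through $r\alpha+\theta$ modulo $2\pi$. Under the proposed representation, Tonelli's theorem would therefore make the average of the C index over $\theta$ independent of $r$.

However,
$$\tau=1-4\iint C_uC_v=8\iint H-4\iint H_uH_v .$$
The term $\iint H$ averages to zero over $\theta$, while
$$\iint H_uH_v=r\varepsilon^2\int_0^1\pi\cos\pi u\,\sin2\pi u\,du\int_0^1v^2(1-v)^2\,dv=\frac{2r\varepsilon^2}{45}.$$
The average does depend on $r$, a contradiction. ∎

## Appendix C: Proofs for Section 3

*Proof of Corollary 3.1.* Part (a) is Remark 2.6 with $\gamma^{(2)}=1/n$.

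For (b), let $Y$ be uniform on $\{1,\dots,n\}$, let $X=\sigma(Y)$, and put
$$S_j=\sum_{i\le j}\Big(\sigma(i)-\frac{n+1}2\Big).$$
By (3), $S_j\le0$ is equivalent to $\operatorname{AUC}_j\ge\frac12$. The bound then follows from Theorem 2.1(b).

For sharpness, sample $n$ points from the law of $(-X,Y)$ in Example 2.2. Let $\sigma(i)$ be the marker rank of the point with the $i$th smallest outcome. Almost surely, the proportion of inversions tends to $1-\pi/8$, by the strong law for U-statistics. Also $\max_j|S_j|=o(n^2)$, by the Glivenko–Cantelli theorem and the flat profile.

As in the classical cycle lemma, choose $j$ to maximize $S_j$ and move the first $j$ entries of $\sigma$ to the end. All partial sums become nonpositive, and the number of inversions changes by $2|S_j|=o(n^2)$. ∎

## References

Blanche, P., Kattan, M. W., and Gerds, T. A. (2019). The c-index is not proper for the evaluation of $t$-year predicted risks. *Biostatistics*, 20:347–357.

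Brown, B. M. and Hettmansperger, T. P. (2002). Kruskal–Wallis, multiple comparisons and Efron dice. *Australian & New Zealand Journal of Statistics*, 44:427–438.

Daniels, H. E. (1950). Rank correlation and population models. *Journal of the Royal Statistical Society Series B*, 12:171–191.

Gneiting, T. and Walz, E.-M. (2022). Receiver operating characteristic (ROC) movies, universal ROC (UROC) curves, and coefficient of predictive ability (CPA). *Machine Learning*, 111:2769–2797.

Harrell, F. E., Lee, K. L., and Mark, D. B. (1996). Multivariable prognostic models: Issues in developing models, evaluating assumptions and adequacy, and measuring and reducing errors. *Statistics in Medicine*, 15:361–387.

Heagerty, P. J., Lumley, T., and Pepe, M. S. (2000). Time-dependent ROC curves for censored survival data and a diagnostic marker. *Biometrics*, 56:337–344.

Heagerty, P. J. and Zheng, Y. (2005). Survival model predictive accuracy and ROC curves. *Biometrics*, 61:92–105.

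Kokol Bukovšek, D., Lazić, P., Mojškerc, B., and Stopar, N. (2026). The exact region determined by Spearman's footrule, Gini's gamma and Kendall's tau. Preprint, arXiv:2601.07993.

Rockel, M. (2026). Rank weighting and asymmetry in Blest's rank correlation: Two exact regions. Preprint, arXiv:2609.27634.

Rüschendorf, L. (2009). On the distributional transform, Sklar's theorem, and the empirical copula process. *Journal of Statistical Planning and Inference*, 139:3921–3927.

Schilling, R. L., Song, R., and Vondraček, Z. (2012). *Bernstein Functions: Theory and Applications*. De Gruyter, 2nd edition.

Schreyer, M., Paulin, R., and Trutschnig, W. (2017). On the exact region determined by Kendall's $\tau$ and Spearman's $\rho$. *Journal of the Royal Statistical Society Series B*, 79:613–633.

Steinhaus, H. and Trybuła, S. (1959). On a paradox in applied probabilities. *Bulletin de l'Académie Polonaise des Sciences*, 7:67–69.

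Sungur, E. A. (2005). A note on directional dependence in regression setting. *Communications in Statistics – Theory and Methods*, 34:1957–1965.

Walz, E.-M., Eberl, A., and Gneiting, T. (2025). Assessing monotone dependence: Area under the curve meets rank correlation. Preprint, arXiv:2510.17994.
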